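\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\rightarrow}}

\title{A short proof of the weak convergence rate of semi-recursive kernel regression estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: We give a short proof of the two limit theorems of \citet{Sla16} for semi-recursive kernel regression estimators. One step of the algorithm leaves the limiting Gaussian characteristic function unchanged to first order, and the errors of successive steps telescope. Only the moments of a single observation are needed, and one argument covers all the stepsizes and bandwidths. When the stepsize of the numerator is of larger order than $1/n$, two bandwidth conditions in the original statements have to be corrected. We show that the corrections remove only cases in which those statements are false.

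\medskip
\noindent\textit{Key words and phrases:} Kernel regression; Stochastic approximation; Central limit theorem; Characteristic function.\\
{\bf Mathematics Subject Classification (2020)} Primary 62G08. 62L20. 60F05.

\section{Introduction}

When data arrive as a stream, one wants an estimator that takes in each new observation without going back to the old ones. For the kernel regression estimator of \citet{Nad64} and \citet{Wat64}, this can be achieved by updating the numerator and the denominator separately. \citet{Mok09} studied a stochastic approximation algorithm for the denominator, which is a density estimator. \citet{Sla16} combined it with a second algorithm for the numerator, and gave the limit law of the quotient together with a rule for choosing the bandwidth. A multivariate version is considered by \citet{Sla22}.

Consider independent copies $(X_n,Y_n)$, $n\geq1$, of a pair $(X,Y)$ of real random variables with density $g$, and put
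\[
g_q(s)=\int_{\R}t^qg(s,t)\,dt,\qquad q=0,1,2.
\]
Thus $f=g_0$ is the density of $X$, $r=g_1/f$ is the regression function, and $g_2(x)=\E[Y^2\vert X=x]f(x)$. Take a kernel $K$, a bandwidth $(h_n)$ and two positive stepsizes $(\beta_n)$ and $(\gamma_n)$. Starting from $a_0(x)=f_0(x)=0$, set
\begin{align}
a_n(x)&=(1-\beta_n)a_{n-1}(x)+\beta_nh_n^{-1}Y_nK\left(\frac{x-X_n}{h_n}\right),\label{eq:an}\\
f_n(x)&=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-1}K\left(\frac{x-X_n}{h_n}\right).\label{eq:fn}
\end{align}
The semi-recursive estimator is $r_n(x)=a_n(x)/f_n(x)$, with the value $0$ when $f_n(x)=0$.

Theorems 1 and 2 of \citet{Sla16} give the weak convergence rate of $r_n(x)$ for two choices of $(\gamma_n)$. Their proof follows the scheme of \citet{Mok09}, and we know of no other. The recursions are solved, and the resulting weighted sums are evaluated by a lemma on regularly varying sequences. This yields two biases, two variances and a covariance, from which expansions of the bias and variance of $r_n(x)$ are deduced. Lyapounov's theorem is then applied to a triangular array. Three ranges of bandwidths are distinguished, and the computations are repeated for the second choice of $(\gamma_n)$.

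Our first aim is to replace all of this by a computation on one step of the algorithm. The normalized error of the pair $(f_n(x),a_n(x))$ obeys a recursion $U_n=(I-\Lambda_n)U_{n-1}+\eta_n$ with $\Lambda_n$ diagonal. On characteristic functions, one step replaces the frequency $t$ by $t'=t-\Lambda_nt$ and multiplies by $\E e^{it\cdot\eta_n}$. A suitable Gaussian characteristic function is invariant under this operation up to an error $o(\|\Lambda_nt\|)$. In the $\ell^1$ norm,
\[
\|\Lambda_nt\|=\|t\|-\|t'\|,
\]
so these errors telescope, whatever the relative size of the two stepsizes. No weighted sum has to be evaluated, and no moment of $a_n(x)$, $f_n(x)$ or $r_n(x)$ is computed. No central limit theorem is quoted either: from probability theory we use only L\'evy's continuity theorem and Slutsky's lemma.

The idea of comparing characteristic functions one step at a time, with an error proportional to $|t|$, comes from the proof of \citet{Fab68}; see \citet[Theorem 1]{Ren11} for a detailed scalar version with general stepsizes. That proof concerns a single time scale. It goes through an auxiliary sequence of functions, Chung's lemma, and a reduction to centered noise and constant coefficients. We avoid these three steps by comparing directly with the limit law, mean included. The description of this law as the invariant law of a limiting dynamics is classical; see \citet{Haq26} for a recent account. Central limit theorems for two separated time scales were proved by \citet{Kon04} and \citet{Mok06}, for coupled algorithms that are much more general than (\ref{eq:an})--(\ref{eq:fn}). The identity above lets us treat comparable and separated scales together.

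Our second aim is to determine exactly when the original statements hold. They hold as printed if $n\beta_n$ has a finite limit. If $n\beta_n\to\infty$, each of their two parts needs a further condition on the bandwidth, which we show to be necessary and sufficient.

Section~\ref{sec:main} contains the statements. Section~\ref{sec:app} applies them to stepsizes of order $1/n$ and to the choice of the bandwidth, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Assumptions and main results}\label{sec:main}

The sequences $(\beta_n)$ and $(h_n)$ are taken in the following class, due to \citet{Gal73}.

\begin{defi}
A positive sequence $(v_n)$ belongs to $\mathcal{GS}(\gamma)$, where $\gamma\in\R$, if $n[1-v_{n-1}/v_n]\to\gamma$.
\end{defi}

Equivalently, $v_n/v_{n-1}=1+\gamma/n+o(1/n)$. Hence the index $\gamma$ behaves like an exponent under products and powers, and summing logarithms gives $v_n=n^{\gamma+o(1)}$.

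We fix a point $x$ and make the following assumptions.
\begin{description}
\item[(A1)] $K$ is bounded and measurable, $\int_{\R}z^2|K(z)|dz<\infty$, $\int_{\R}K(z)dz=1$ and $\int_{\R}zK(z)dz=0$.
\item[(A2)] $i)$ $(\beta_n)\in\mathcal{GS}(-\beta)$ with $\beta\in\,]1/2,1]$.\\
$ii)$ $(h_n)\in\mathcal{GS}(-a)$ with $a\in\,]0,1[$.\\
$iii)$ $\lim n\beta_n\in\,]\rho,\infty]$, where $\rho=\min\{2a,(\beta-a)/2\}$.\\
$iv)$ $n\gamma_n\to\gamma_0\in\,]0,\infty[$, with $\gamma_0>\rho$.
\item[(A3)] $i)$ $g_0$, $g_1$ and $g_2$ are bounded, and continuous at $x$. The function $s\mapsto\int_{\R}|t|^3g(s,t)dt$ is bounded.\\
$ii)$ $f(x)>0$, and $g_0$ and $g_1$ are twice differentiable at $x$.
\end{description}
These ask no more than \citet{Sla16} does. Conditions (A1), (A2)$i)$--$iii)$ and (A3)$i)$ are among the hypotheses of that paper. Its two stepsizes $\gamma_n=1/n$ and $\gamma_n=(1-a)/n$ satisfy (A2)$iv)$, since $\rho\leq(1-a)/2$. Condition (A3)$ii)$ is presupposed by its statements, which contain $1/f(x)$, $f''(x)$ and $g_1''(x)$, the last being written $a^{(2)}(x)$ there. We do not need its conditions on the partial derivatives of $g$.

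We write
\[
\xi=\lim_{n\to\infty}(n\beta_n)^{-1},\qquad R(K)=\int_{\R}K^2(z)dz,\qquad \mu_2(K)=\int_{\R}z^2K(z)dz.
\]
If $\beta<1$ then $\xi=0$, and if $\beta=1$ then $\rho>0$. In both cases $\xi$ is finite and $\rho\xi<1$. The asymptotic bias and variance are
\begin{align*}
B(x)&=\frac{\mu_2(K)}{2f(x)}\left(\frac{g_1''(x)}{1-2a\xi}-C_B\,r(x)f''(x)\right),\\
V(x)&=\frac{R(K)}{f(x)}\left(\frac{\E[Y^2\vert X=x]}{2-(\beta-a)\xi}-C_V\,r^2(x)\right),
\end{align*}
where
\[
C_B=\frac{\gamma_0}{\gamma_0-2a},\qquad
C_V=\frac{2\gamma_0\xi}{1+(\gamma_0-\beta+a)\xi}-\frac{\gamma_0^2\xi}{2\gamma_0-\beta+a}.
\]
The product of $B(x)$ or $V(x)$ with a zero coefficient is read as $0$. In all other cases the denominators will be positive.

\begin{theor}[Weak pointwise convergence rate]\label{theo:main}
Assume (A1)--(A3).
\begin{enumerate}
\item If $\beta_n^{-1}h_n^5\to c\in[0,\infty[$ and $\beta_nh_n^{-1}\to0$, then
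\begin{equation}\label{eq:part1}
\sqrt{\beta_n^{-1}h_n}\,\big(r_n(x)-r(x)\big)\toD\mathcal{N}\big(\sqrt{c}\,B(x),V(x)\big).
\end{equation}
\item If $\beta_n^{-1}h_n^5\to\infty$, then
\begin{equation}\label{eq:part2}
h_n^{-2}\big(r_n(x)-r(x)\big)\toP B(x).
\end{equation}
\end{enumerate}
\end{theor}

Since $\xi=0$ unless $\beta=1$, substituting $\gamma_0=1$ and $\gamma_0=1-a$ gives the limits in Theorems 1 and 2 of \citet{Sla16}, respectively.

\begin{coro}\label{coro:two}
Theorem~\ref{theo:main} holds
\begin{enumerate}
\item for $\gamma_n=1/n$, with $C_B=\dfrac{1}{1-2a}$ and $C_V=\dfrac{2\xi}{1+a\xi}-\dfrac{\xi}{1+a}$;
\item for $\gamma_n=(1-a)/n$, with $C_B=\dfrac{1-a}{1-3a}$ and $C_V=(1-a)\xi$.
\end{enumerate}
\end{coro}

The original statements differ from ours in two places. Their Part 1 omits the condition $\beta_nh_n^{-1}\to0$, although their proof uses it, and their Part 2 assumes $nh_n^5\to\infty$. If $\xi>0$ this makes no difference, because $\beta_n\sim(\xi n)^{-1}$. If $\xi=0$, the next proposition shows that the original statements fail in every case that we have left out.

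\begin{prop}[Necessity of the bandwidth conditions]\label{prop:sharp}
Assume (A1)--(A3).
\begin{enumerate}
\item If $\beta_n^{-1}h_n^5\to c\in[0,\infty[$ and (\ref{eq:part1}) holds, then $\beta_nh_n^{-1}\to0$.
\item If $nh_n^5\to\infty$ and (\ref{eq:part2}) holds, then $\beta_n^{-1}h_n^5\to\infty$.
\end{enumerate}
\end{prop}

For example, with $\beta_n=n^{-3/5}$, the original Part 1 fails for $h_n=n^{-4/5}$ and the original Part 2 fails for $h_n=n^{-1/6}$.

\section{Applications}\label{sec:app}

\subsection{Stepsizes of order $1/n$}

Let $\beta_n=\beta_0/n$ and $nh_n^5\to c\in[0,\infty[$. Under (A1)--(A3), Theorem~\ref{theo:main} gives
\begin{equation}\label{eq:nh}
\sqrt{nh_n}\,\big(r_n(x)-r(x)\big)\toD\mathcal{N}\big(\sqrt{c}\,B(x),\beta_0V(x)\big).
\end{equation}
The choices $\beta_0,\gamma_0\in\{1,1-a\}$ are the four estimators compared numerically in \citet{Sla16}. For them (\ref{eq:nh}) gives Corollaries 1 and 4 of that paper, where the factor $\beta_0$ should be restored in the variance when $\beta_0=1-a$.

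\subsection{Choice of the bandwidth}

Take $\gamma_n=\beta_n=\beta_0/n$ with $\beta_0>2/5$, and $h_n=Hn^{-1/5}$. By (\ref{eq:nh}), the limit law of $n^{2/5}(r_n(x)-r(x))$ has second moment $H^4B^2(x)+\beta_0V(x)/H$. Suppose that (A3) holds at almost every point of $\{f>0\}$, and integrate this moment against $f^3$. If the two integrals below are finite and positive, the result is smallest for
\[
H^5=\frac{\beta_0-2/5}{2}\;\frac{R(K)}{\mu_2^2(K)}\;
\frac{\int Var[Y\vert X=x]f^2(x)dx}{\int\big(g_1''(x)-r(x)f''(x)\big)^2f(x)dx},
\]
provided $\mu_2(K)\neq0$. For $\beta_0=1$ and $\beta_0=4/5$ we recover the constants $3/10$ and $1/5$ in the bandwidths of \citet{Sla16}. This computation concerns the limit law; we make no claim about the moments of $r_n(x)$ itself.

\section{Conclusion}\label{sec:conc}

The limit law of the semi-recursive estimator can be read off from one step of the algorithm. Its mean and variance are those which balance the contraction of the past against the contribution of the new observation, and a telescoping inequality turns this balance into a proof. This gives both theorems of \citet{Sla16} in all the cases where they are true, and extends them to every stepsize $(\gamma_n)$ satisfying (A2)$iv)$.

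\appendix
\section{Proofs}\label{sec:proofs}

For vectors we write $t\cdot u=\sum_jt_ju_j$ and $\|t\|=\sum_j|t_j|$. Gaussian laws may be degenerate. The proofs rest on one lemma.

\begin{lemma}\label{lem}
Let $U_n=(I-\Lambda_n)U_{n-1}+\eta_n$ in $\R^d$, where $U_0$ and $\Lambda_n=\mathrm{diag}(\lambda_{n,j})$ are nonrandom and the vectors $\eta_n$ are independent. Suppose that, for each $j$, the sequence $(\lambda_{n,j})$ is eventually positive, tends to $0$ and has infinite sum. Suppose also that, for all $j$ and $k$,
\begin{equation}\label{eq:hyp}
\frac{\E[\eta_{n,j}]}{\lambda_{n,j}}\to m_j,\qquad
\frac{\E[\eta_{n,j}\eta_{n,k}]}{\lambda_{n,j}+\lambda_{n,k}}\to\Sigma_{jk},\qquad
\frac{\E|\eta_{n,j}|^3}{\lambda_{n,j}}\to0,
\end{equation}
the limits being finite. Then $U_n\toD\mathcal{N}(m,\Sigma)$.
\end{lemma}

We prove the lemma in Section~\ref{sec:lem} and Theorem~\ref{theo:main} in Section~\ref{sec:theo}. Section~\ref{sec:sharp} proves Proposition~\ref{prop:sharp} and is not needed for the theorem.

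\subsection{Proof of Lemma~\ref{lem}}\label{sec:lem}

Let $\varphi_n$ and $\psi_n$ be the characteristic functions of $U_n$ and $\eta_n$, and let $\varphi(t)=\exp(im\cdot t-\frac12t\cdot\Sigma t)$. Write $t'=t-\Lambda_nt$. By independence, $\varphi_n(t)=\psi_n(t)\varphi_{n-1}(t')$.

Fix $T>0$. Uniformly on the ball $\|t\|\leq T$, Taylor's formula gives
\begin{align*}
\psi_n(t)&=1+(im-\Sigma t)\cdot\Lambda_nt+o(\|\Lambda_nt\|),\\
\varphi(t')/\varphi(t)&=1-(im-\Sigma t)\cdot\Lambda_nt+o(\|\Lambda_nt\|).
\end{align*}
The first line follows from $|e^{iu}-1-iu+u^2/2|\leq|u|^3$ and (\ref{eq:hyp}), because both $\sum_{j,k}|t_jt_k|(\lambda_{n,j}+\lambda_{n,k})$ and $\sum_j|t_j|^3\lambda_{n,j}$ are $O(\|\Lambda_nt\|)$. The second follows from $\nabla\varphi(t)=(im-\Sigma t)\varphi(t)$. In the product of the two lines the first-order terms cancel. Hence, given $\varepsilon>0$, there is $N$ such that, for $n>N$ and $\|t\|\leq T$, all the $\lambda_{n,j}$ lie in $]0,1[$ and
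\[
|\psi_n(t)\varphi(t')-\varphi(t)|\leq\varepsilon\|\Lambda_nt\|=\varepsilon\big(\|t\|-\|t'\|\big).
\]
Since $|\psi_n|\leq1$, it follows that
\[
|\varphi_n(t)-\varphi(t)|\leq|\varphi_{n-1}(t')-\varphi(t')|+\varepsilon\big(\|t\|-\|t'\|\big).
\]
The point $t'$ is again in the ball, so we may iterate down to the index $N$. The last terms telescope, leaving
\[
|\varphi_n(t)-\varphi(t)|\leq|\varphi_N(\tau_n)-\varphi(\tau_n)|+\varepsilon T,
\qquad \tau_n=\prod_{k=N+1}^n(I-\Lambda_k)\,t.
\]
Now $\tau_n\to0$, because $\sum_n\lambda_{n,j}=\infty$, while $\varphi_N$ and $\varphi$ are continuous and equal to $1$ at $0$. As $\varepsilon$ and $T$ are arbitrary, $\varphi_n\to\varphi$ pointwise. In particular $|\varphi|\leq1$, so $\Sigma$ is positive semidefinite, and L\'evy's continuity theorem gives the result.\qed

\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:theo}

\paragraph{One observation.} For $j\in\{0,1\}$, let $D_{n,j}=h_n^{-1}Y_n^jK\big((x-X_n)/h_n\big)-g_j(x)$. A change of variable and dominated convergence give
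\begin{align}
h_n^{-2}\,\E[D_{n,j}]&=\int_{\R}K(z)\frac{g_j(x-h_nz)-g_j(x)+h_nzg_j'(x)}{h_n^2}dz\to\frac{\mu_2(K)}{2}g_j''(x),\label{eq:m1}\\
h_n\,\E[D_{n,j}D_{n,k}]&=\int_{\R}K^2(z)g_{j+k}(x-h_nz)dz+O(h_n)\to R(K)g_{j+k}(x),\label{eq:m2}\\
h_n^2\,\E|D_{n,j}|^3&\leq4\int_{\R}|K(z)|^3dz\;\sup_s\int_{\R}|t|^3g(s,t)dt+O(h_n^2)=O(1).\label{eq:m3}
\end{align}
In (\ref{eq:m1}) the integrand is dominated by a multiple of $z^2|K(z)|$. Indeed, $u^{-2}[g_j(x+u)-g_j(x)-ug_j'(x)]$ tends to $g_j''(x)/2$ as $u\to0$, and is bounded outside any neighbourhood of $0$ because $g_j$ is bounded.

\paragraph{One step.} In Part 1 take $s_n=\sqrt{h_n/\beta_n}$ and $(b,v)=(\sqrt{c},1)$. In Part 2 take $s_n=h_n^{-2}$ and $(b,v)=(1,0)$. In both parts,
\begin{equation}\label{eq:sn}
s_n\to\infty,\qquad s_nh_n^2\to b,\qquad s_n^2\beta_n/h_n\to v.
\end{equation}
Since $h_n^5/\beta_n=n^{\beta-5a+o(1)}$, we have
\begin{equation}\label{eq:rho}
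\rho=2a\ \text{ if } b>0,\qquad \rho=(\beta-a)/2\ \text{ if } v>0.
\end{equation}
In particular $(s_n)\in\mathcal{GS}(\rho)$. Put $s_0=1$, $\theta_{n,0}=\gamma_n$, $\theta_{n,1}=\beta_n$ and
\[
U_n=(U_{n,0},U_{n,1})=s_n\big(f_n(x)-g_0(x),\;a_n(x)-g_1(x)\big).
\]
By (\ref{eq:an}) and (\ref{eq:fn}), $U_n$ satisfies the recursion of Lemma~\ref{lem} with
\[
\eta_{n,j}=s_n\theta_{n,j}D_{n,j},\qquad
\lambda_{n,j}=1-(1-\theta_{n,j})\frac{s_n}{s_{n-1}}=\theta_{n,j}-\frac{\rho}{n}+o\Big(\frac1n\Big).
\]
Thus $\lambda_{n,0}\sim(\gamma_0-\rho)/n$ and $\lambda_{n,1}\sim(1-\rho\xi)\beta_n$. By (A2), both sequences are eventually positive, tend to $0$ and have infinite sum. Using $\gamma_n/\beta_n\to\gamma_0\xi$ and (\ref{eq:m1})--(\ref{eq:sn}), we obtain
\begin{align*}
\frac{\E[\eta_{n,j}]}{\lambda_{n,j}}
&=s_nh_n^2\cdot\frac{\theta_{n,j}}{\lambda_{n,j}}\cdot\frac{\E[D_{n,j}]}{h_n^2}
\to b\,\kappa_j\frac{\mu_2(K)}{2}g_j''(x)=:m_j,\\
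\frac{\E[\eta_{n,j}\eta_{n,k}]}{\lambda_{n,j}+\lambda_{n,k}}
&=\frac{s_n^2\beta_n}{h_n}\cdot\frac{\theta_{n,j}\theta_{n,k}}{\beta_n(\lambda_{n,j}+\lambda_{n,k})}\cdot h_n\E[D_{n,j}D_{n,k}]
\to v\,\kappa_{jk}R(K)g_{j+k}(x)=:\Sigma_{jk},\\
\frac{\E|\eta_{n,j}|^3}{\lambda_{n,j}}
&=O\Big(\frac{s_n^3\beta_n^2}{h_n^2}\Big)=O\Big(\frac1{s_n}\Big)\to0,
\end{align*}
where the limits of the middle factors are
\begin{gather*}
\kappa_0=\frac{\gamma_0}{\gamma_0-\rho},\qquad \kappa_1=\frac{1}{1-\rho\xi},\\
\kappa_{00}=\frac{\gamma_0^2\xi}{2\gamma_0-2\rho},\qquad
\kappa_{01}=\kappa_{10}=\frac{\gamma_0\xi}{1+(\gamma_0-2\rho)\xi},\qquad
\kappa_{11}=\frac{1}{2-2\rho\xi}.
\end{gather*}
Lemma~\ref{lem} now gives $U_n\toD\mathcal{N}(m,\Sigma)$.

\paragraph{The quotient.} We have $f_n(x)=f(x)+U_{n,0}/s_n\toP f(x)>0$, and, whenever $f_n(x)\neq0$,
\begin{equation}\label{eq:ratio}
s_n\big(r_n(x)-r(x)\big)=\frac{U_{n,1}-r(x)U_{n,0}}{f_n(x)}.
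\end{equation}
By Slutsky's lemma, the left side has a Gaussian limit. In view of (\ref{eq:rho}), its mean and variance are
\[
\frac{m_1-r(x)m_0}{f(x)}=bB(x),\qquad
\frac{\Sigma_{11}-2r(x)\Sigma_{01}+r^2(x)\Sigma_{00}}{f^2(x)}=vV(x).
\]
For $(b,v)=(\sqrt c,1)$ this is (\ref{eq:part1}). For $(b,v)=(1,0)$ the limit is the constant $B(x)$, which is (\ref{eq:part2}).\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:sharp}

Both conclusions are automatic if $\xi>0$, so let $\xi=0$. Since $\int_{\R}g(x,t)dt>0$, we have $g_2(x)>0$, and therefore $\sigma^2:=f^2(x)V(x)=R(K)g_2(x)/2>0$. Also $f_n(x)\toP f(x)$. To see this, apply Lemma~\ref{lem} to $f_n(x)-f(x)$, with $\lambda_n=\gamma_n$ and $\eta_n=\gamma_nD_{n,0}$: the three limits in (\ref{eq:hyp}) vanish by (\ref{eq:m1})--(\ref{eq:m3}), because $\gamma_n/h_n\to0$. Put $s_n=\sqrt{h_n/\beta_n}$.

\paragraph{Part 1.} Suppose that $s_n\to s\in[0,\infty[$ along a subsequence. With probability tending to one, $s_na_n(x)=f_n(x)s_nr_n(x)$. By (\ref{eq:part1}), this converges along the subsequence to a Gaussian law of variance $\sigma^2$.

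Let $\chi_n$ be the characteristic function of $a_n(x)$, and let $Z_n=D_{n,1}+g_1(x)$. By (A1) and (A3), $C=\sup_n\E|Z_n|$ is finite. Fix $T>0$. For $n$ larger than some $N$ and $|u|\leq T$, we have $\beta_n<1$ and $|\E e^{iu\beta_nZ_n}|\geq1-C\beta_n|u|\geq e^{-2C\beta_n|u|}$. With $u'=(1-\beta_n)u$, (\ref{eq:an}) then gives
\[
|\chi_n(u)|\geq e^{-2C(|u|-|u'|)}\,|\chi_{n-1}(u')|.
\]
Iterating down to $N$ as in Section~\ref{sec:lem}, we get $|\chi_n(u)|\geq e^{-2C|u|}(1-o(1))$, uniformly for $|u|\leq T$. Take $u=s_nt$ and pass to the limit along the subsequence. This gives $e^{-\sigma^2t^2/2}\geq e^{-2Cs|t|}$ for every real $t$, which is false for large $t$.

\paragraph{Part 2.} Suppose that $s_nh_n^2=\sqrt{h_n^5/\beta_n}$ has a finite limit along a subsequence. Then $a\geq\beta/5$, so $(s_n)\in\mathcal{GS}(\rho)$. Moreover $nh_n^5\to\infty$ forces $a\leq1/5<\beta$, so $s_n\to\infty$. Define $U_n$ as in Section~\ref{sec:theo}. The vector $U_n-\E U_n$ obeys the same recursion with $D_{n,j}-\E D_{n,j}$ in place of $D_{n,j}$, and this centering affects neither the limit in (\ref{eq:m2}) nor the order of magnitude in (\ref{eq:m3}). The computation of Section~\ref{sec:theo}, with $v=1$ and $\xi=0$, therefore gives
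\[
U_{n,0}-\E U_{n,0}\toP0,\qquad U_{n,1}-\E U_{n,1}\toD\mathcal{N}(0,\sigma^2).
\]
So $U_{n,1}-r(x)U_{n,0}$ has a nondegenerate limit after a nonrandom centering. But by (\ref{eq:part2}) and (\ref{eq:ratio}), it converges in probability to a constant along the subsequence. This is a contradiction.\qed

\end{document}
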